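\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathsf{S}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tp}{\mathsf{t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ri}{relint}

\title{The distribution of the minimum conic singular value}
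\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The minimum conic singular value of a measurement matrix governs the stability of convex signal recovery. For a Gaussian matrix with $m$ rows, Gordon's theorem bounds it below by about $\sqrt m-w$, where $w$ is the Gaussian width of the cone. For convex cones, this bound is known to predict when the singular value vanishes. This paper shows that it also predicts the value, and it identifies the fluctuations. For every convex cone and every $m$, the minimum conic singular value lies within Wasserstein distance $O(w^{-1/3})$ of $[\sqrt m-\sqrt V]_+$, where the law of $V$ is given by the intrinsic volumes of the cone. The rate is optimal. The main tool is a Crofton inequality for quadratic forms that holds for every rotationally invariant ensemble. As an application, the paper computes the exact limit for a family of measurements with arbitrarily heavy tails.
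\end{abstract}

\maketitle

\section{Motivation}

Suppose that we observe $y=\Phi x^\natural+e$, where $\Phi$ is an $m\times d$ matrix and $\norm e\le\eta$. We estimate $x^\natural$ by minimizing a convex regularizer $f$ subject to $\norm{\Phi x-y}\le\eta$. The usual analysis of this method~\cite{CRPW12,Tro15} depends on one number, the \emph{minimum conic singular value}
\[
\lmin(\Phi;K):=\inf\{\norm{\Phi u}:u\in K\cap\Sph^{d-1}\}.
\]
When $K$ is the descent cone of $f$ at $x^\natural$, the error is at most $2\eta/\lmin(\Phi;K)$.

For a standard Gaussian matrix and an arbitrary cone, Gordon's theorem~\cite{Gor88}, \cite[Prop.~3.3]{Tro15} gives
\begin{equation}\label{eq:gordon}
\E\lmin(\Phi;K)\ge\sqrt{m-1}-w(K),
\qquad
w(K):=\E\sup_{u\in K\cap\Sph^{d-1}}\ip hu,
\end{equation}
where $h$ is a standard Gaussian vector. Tropp~\cite[Rem.~3.4]{Tro15} describes this bound as essentially sharp for convex cones. The justification is the phase transition of Amelunxen et al.~\cite{ALMT14}: the singular value is typically zero when $m$ is somewhat less than $w^2(K)$. That theorem concerns only the event $\{\lmin=0\}$, while the error bound depends on the size of $\lmin$. So we ask: \emph{once the minimum conic singular value is positive, how large is it, and how is it distributed?}

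For general cones, \eqref{eq:gordon} gives the wrong value. If $K$ is a union of $N$ orthogonal rays and $1\ll\log N\ll m$, then $\lmin$ is the least of $N$ independent chi variables, which is $\sqrt m-(2^{-1/2}+o(1))\,w(K)$. Convexity of $K$ offers no immediate remedy. The set $K\cap\Sph^{d-1}$ is still nonconvex, so we cannot use the minimax exchange that makes Gordon's theorem two-sided for convex programs~\cite{TOH15}. The results that we know for general convex cones either bound the singular value from below~\cite{AL14,AB15b} or concern intersection events~\cite{ALMT14,GNP17,HR22}. Matching bounds are classical for subspaces~\cite{Sil85}. Montanari \& Richard~\cite{MR16} found the leading order of the analogous maximum over the nonnegative orthant by message passing.

We answer the question for every convex cone. The intrinsic volumes of $K$ are the probabilities of a random integer $V$, and $K$ behaves like a subspace of dimension $V$. More precisely,
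\begin{equation}\label{eq:intro}
\Prob\{\lmin(\Phi;\R^V)\le t\}\le\Prob\{\lmin(\Phi;K)\le t\}\le2\,\Prob\{\lmin(\Phi;\R^V)\le t\}
\end{equation}
for all $t$, whenever the law of $\Phi$ is invariant under rotations of $\R^d$. In the Gaussian case, we go further and construct a coupling in which
\[
\E\big|\lmin(\Phi;K)-[\sqrt m-\sqrt V]_+\big|\le C\,w(K)^{-1/3}.
\]
In particular, above the transition window, the gap in Gordon's inequality~\eqref{eq:gordon} tends to zero as the width grows.

\subsection{Roadmap}

Section~\ref{sec:background} collects the facts that we import. Section~\ref{sec:crofton} proves~\eqref{eq:intro} by counting local minimizers face by face. Section~\ref{sec:gauss} states the Gaussian theorem and derives the limit law and the worst-case error of convex recovery. Section~\ref{sec:proof} contains the proof of that theorem. Section~\ref{sec:heavy} treats heavy-tailed measurements.

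\section{Convex cones and Gaussian comparison}\label{sec:background}

The letter $C$ stands for an absolute constant that may vary between appearances, and $[a]_+:=\max\{a,0\}$. We identify $\R^k$ with the span of the first $k$ coordinates of $\R^d$, and we set $\inf\emptyset=+\infty$. Neither $\lmin$ nor $w$ changes when we close a cone, so all cones below are closed. The cone $K$ is always different from $\{0\}$. We write $K^\circ$ for its polar and $\Pi_K$ for the metric projection onto $K$.

The symbol $\chi_k$ denotes the norm of a standard Gaussian vector in $\R^k$. Recall that $\sqrt k-1\le\E\chi_k\le\sqrt k$. For $y\ge0$, each of the events $\chi_k>\sqrt k+y$ and $\chi_k<\sqrt k-y$ has probability at most $\e^{-y^2/2}$.

\subsection{Intrinsic volumes}

Let $K$ be a polyhedral cone. For a face $F$ of $K$, define
\[
L_F:=\operatorname{span}F\quad\text{and}\quad N_F:=K^\circ\cap L_F^\perp.
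\]
Let $v_F$ be the product of the standard Gaussian measures of $F$ in $L_F$ and of $N_F$ in $L_F^\perp$. The $k$th \emph{intrinsic volume} is $v_k(K):=\sum_{\dim F=k}v_F$.

\begin{fact}[Intrinsic volumes~\cite{ALMT14,MT14}]\label{fact:iv}
The intrinsic volumes extend continuously, in the conic Hausdorff metric, to all closed convex cones. They form a probability distribution on $\{0,\dots,d\}$. Let $V$ have this distribution, and put $\delta:=\E V$ and $w:=w(K)$. Then $\norm{\Pi_Kh}$ has the law of the mixture $\chi_V$, and
\[
w^2\le\delta\le w^2+1,\qquad\Var V\le2\delta.
\]
\end{fact}

We call $V$ the \emph{random dimension} of $K$. Fact~\ref{fact:iv} has two consequences that we need:
\begin{gather}
w\le\E\norm{\Pi_Kh}\le\E\sqrt V\le\sqrt{w^2+1};\label{eq:Vmean}\\
\E\big[\,|\sqrt V-w|-y\,\big]_+\le C\e^{-y^2/4}\quad\text{for }y\ge0.\label{eq:Vtail}
\end{gather}
To check~\eqref{eq:Vtail}, apply Jensen's inequality conditionally on $V$ to bound the left-hand side by $\E[\,|\chi_V-w|+1-y\,]_+$. The function $\norm{\Pi_Kh}$ is 1-Lipschitz, and its mean is within one of $w$, so Gaussian concentration finishes the job.

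\subsection{Gordon's theorem}

We use the version of Gordon's comparison that retains an auxiliary scalar variable.

\begin{fact}[Gaussian min--max theorem~\cite{Gor88,TOH15}]\label{fact:gordon}
Let $G\in\R^{m\times d}$, $g\in\R^m$, $h\in\R^d$, and $\gamma\in\R$ be independent and standard Gaussian. Let $E\subset\Sph^{d-1}$ and $T\subset\R^m$ be compact, and let $\psi$ be continuous on $E\times T$. For every $t\in\R$,
\begin{multline*}
\Prob\Big\{\min_{u\in E}\max_{v\in T}\big[\ip v{Gu}+\gamma\norm v+\psi(u,v)\big]<t\Big\}\\
\le\Prob\Big\{\min_{u\in E}\max_{v\in T}\big[\ip gv-\norm v\ip hu+\psi(u,v)\big]<t\Big\}.
\end{multline*}
\end{fact}

\section{A Crofton inequality for quadratic forms}\label{sec:crofton}

The conic Crofton formula gives the probability that a random subspace meets a convex cone. In this section, we replace the subspace with the set where a random quadratic form is nonpositive.

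\subsection{The comparison with a random subspace}

For a symmetric matrix $A$, define
\[
\mu(A;K):=\inf\{\ip u{Au}:u\in K\cap\Sph^{d-1}\}.
\]

\begin{theorem}[Crofton inequality for quadratic forms]\label{thm:crofton}
Let $A$ be a random symmetric $d\times d$ matrix such that $QAQ^\tp$ has the law of $A$ for each orthogonal $Q$. Let $K\subset\R^d$ be a convex cone whose random dimension $V$ is drawn independently of $A$. For every $t\in\R$,
\[
\Prob\{\mu(A;\R^V)\le t\}\le\Prob\{\mu(A;K)\le t\}\le2\,\Prob\{\mu(A;\R^V)\le t\}.
\]
\end{theorem}

Both constants are optimal. The first relation is an equality for a subspace, and the second is an equality for a ray. The choice $A=\Phi^\tp\Phi$ gives the statement about singular values.

\begin{corollary}[Rotationally invariant measurements]\label{cor:invariant}
Suppose that $\Phi Q$ has the law of $\Phi$ for each orthogonal $Q$. Then~\eqref{eq:intro} holds for every convex cone $K$, with $V$ independent of $\Phi$.
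\end{corollary}

The quantity $\lmin(\Phi;\R^k)$ is the ordinary smallest singular value of the first $k$ columns of $\Phi$. For a Gaussian matrix at $t=0$, the first relation in~\eqref{eq:intro} reads $\Prob\{V>m\}\le\Prob\{\lmin(\Phi;K)=0\}$. This is the consequence of the Crofton formula that underlies the failure half of the phase transition in~\cite{ALMT14}.

\begin{remark}[Related arguments]
The factorization of a face probability into two angles goes back at least to Kud\^o~\cite{Kud63}. Amelunxen \& Bürgisser used intrinsic volumes to describe the solutions of random conic programs~\cite{AB15a}. They also bounded the probability that a random subspace passes near a cone by a tube formula~\cite{AB15b}, which is the closest antecedent of our second inequality. For the first inequality, we add a random linear term to the quadratic form. Fyodorov \& Le~Doussal~\cite{FLD14} have studied how such a term removes critical points on the sphere.
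\end{remark}

\subsection{Proof of Theorem~\ref{thm:crofton}: Setup}

Until Step~3, assume that $K$ is polyhedral and that $A$ has a density on the symmetric matrices. Let $P_F$ be the orthogonal projector onto $L_F$, and let $A_F$ be the compression of $A$ to $L_F$. Almost surely, each $A_F$ is invertible and has simple eigenvalues. The following observation will be used three times.

\begin{lemma}[One face]\label{lem:face}
Fix a face $F$ and an event $\mathcal E$. Let $(u,z)\in L_F\times L_F^\perp$ be a random pair defined on $\mathcal E$. Conditionally on $\mathcal E$, assume that
\begin{enumerate}
\item $(Qu,Qz)$ has the law of $(u,z)$ for each orthogonal $Q$ with $QL_F=L_F$;
\item almost surely, $u\ne0$ unless $L_F=\{0\}$, and $z\ne0$ unless $L_F^\perp=\{0\}$.
\end{enumerate}
Then
\[
\Prob\{\mathcal E,\ u\in F,\ z\in N_F\}=\Prob\{\mathcal E,\ u\in\ri F,\ z\in\ri N_F\}=v_F\,\Prob(\mathcal E).
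\]
\end{lemma}

\begin{proof}
Draw independent Haar orthogonal maps $Q_1$ on $L_F$ and $Q_2$ on $L_F^\perp$. By (1), we may replace $(u,z)$ with $(Q_1u,Q_2z)$. By (2), the directions of these two vectors are independent and uniform, given $(u,z)$. A trivial subspace contributes a factor of one.
\end{proof}

\subsection{Step 1: The first inequality}

After replacing $A$ with $A-tI$, we may take $t=0$. Draw an independent standard Gaussian vector $h$, and consider the problem
\begin{equation}\label{eq:tilt}
\text{minimize}\quad\tfrac12\ip u{Au}-\ip hu\quad\text{subject to}\quad u\in K.
\end{equation}
Suppose that $\mu(A;K)>0$. The objective may be nonconvex, but it is coercive on $K$, so it has a minimizer $u$. Let $F$ be the face with $u\in\ri F$. Variations within $L_F$ show that $A_Fu=P_Fh$ and that $A_F$ is positive semidefinite, hence positive definite almost surely. Variations $u+\eps u'$ with $u'\in K$ show that $h-Au\in K^\circ$.

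Accordingly, for each face $F$, introduce the event $\mathcal E_F:=\{\mu(A;L_F)>0\}$. On this event, define
\[
u_F:=A_F^{-1}P_Fh\in L_F\quad\text{and}\quad z_F:=h-Au_F\in L_F^\perp.
\]
(For $F=\{0\}$, the event is certain and $u_F=0$.) We have shown that, when $\mu(A;K)>0$, some face satisfies $\mathcal E_F$, $u_F\in F$, and $z_F\in N_F$.

Let us check the hypotheses of Lemma~\ref{lem:face}. If $QL_F=L_F$, the substitution $(A,h)\mapsto(QAQ^\tp,Qh)$ preserves the joint law and the event $\mathcal E_F$, and it maps $(u_F,z_F)$ to $(Qu_F,Qz_F)$. Given $A$, the vector $u_F$ has a density on $L_F$. Given $A$ and $P_Fh$, the vector $z_F$ has a density on $L_F^\perp$. Therefore, the union bound gives
\[
\Prob\{\mu(A;K)>0\}\le\sum_Fv_F\,\Prob\{\mu(A;L_F)>0\}=\sum_{k=0}^dv_k(K)\,\Prob\{\mu(A;\R^k)>0\}.
\]
Pass to complements to obtain the first inequality.

\subsection{Step 2: The second inequality}

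Let $u$ be a local minimizer of $\ip u{Au}$ on $K\cap\Sph^{d-1}$, with value $\mu$, and suppose that $u\in\ri F$. Then $u$ is a local minimizer on the unit sphere of $L_F$. So it is an eigenvector for the least eigenvalue of $A_F$, and $\mu=\mu(A;L_F)$. The quadratic form of $A-\mu I$ is nonnegative on $K$ near $u$, and it vanishes at $u$. It follows that $\mu u-Au\in N_F$.

Each nonzero face therefore offers two candidates, which differ by a sign. Choose one of them uniformly at random, call it $u_F$, and set $z_F:=-(I-P_F)Au_F$. The symmetry argument from Step~1 applies with the event $\{\mu(A;L_F)\le t\}$. Since $A$ has a density, $z_F\ne0$ almost surely unless $L_F=\R^d$. Lemma~\ref{lem:face} yields
\begin{equation}\label{eq:count}
\E\#\{\text{local minimizers with value}\le t\}\le2\sum_Fv_F\,\Prob\{\mu(A;L_F)\le t\}=2\,\Prob\{\mu(A;\R^V)\le t\}.
\end{equation}
When $\mu(A;K)\le t$, a global minimizer is among those counted. This proves the second inequality. Observe that~\eqref{eq:count} allows at most two local minimizers on average, regardless of the number of faces.

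\subsection{Step 3: Approximation}

In the general case, let $K_n$ be the convex cone generated by the first $n$ terms of a dense sequence in $K\cap\Sph^{d-1}$. Then $K_n\to K$ in the conic Hausdorff metric, so $v_k(K_n)\to v_k(K)$. Put $A_n:=A+W/n$, where $W$ is an independent matrix from the Gaussian orthogonal ensemble. The theorem holds for $(A_n,K_n)$. Moreover, $\mu(A_n;K_n)\to\mu(A;K)$ and $\mu(A_n;\R^k)\to\mu(A;\R^k)$ pointwise. Both inequalities pass to the limit for all but countably many $t$, and right continuity covers the remaining values. \qed

\section{The law for Gaussian measurements}\label{sec:gauss}

In this section and the next, $\Phi$ is an $m\times d$ standard Gaussian matrix, and $K$ is a convex cone with width $w$ and random dimension $V$. We abbreviate
\[
\lambda:=\lmin(\Phi;K)\quad\text{and}\quad\Delta:=\sqrt m-w.
\]

\subsection{The main result}

\begin{theorem}[Minimum conic singular value of a Gaussian matrix]\label{thm:main}
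Assume that $w\ge1$. For every $m\ge1$, there is a coupling of $\lambda$ and $V$ such that
\[
\E\big|\lambda-[\sqrt m-\sqrt V]_+\big|\le Cw^{-1/3}.
\]
\end{theorem}

The proof occupies Section~\ref{sec:proof}. The exponent cannot be improved. If $K=\R^k$ and $m=2k$, then $V$ is constant, while $\lambda$ has Tracy--Widom fluctuations of order $k^{-1/6}\asymp w^{-1/3}$; see~\cite{FS10}.

\subsection{The mean and the fluctuations}

The first consequence is that Gordon's bound is attained by every convex cone.

\begin{corollary}[Gordon's bound is attained]\label{cor:mean}
Assume that $w\ge1$. Then
\[
\big|\E\lambda-[\Delta]_+\big|\le C\big(w^{-1/3}+\e^{-\Delta^2/4}\big).
\]
For each $t>0$, we have $|\lambda-[\Delta]_+|\le C+t$ with probability at least $1-2\e^{-t^2/2}$.
\end{corollary}

\begin{proof}
Put $Y:=\sqrt m-\sqrt V$. If $\Delta\le0$, then~\eqref{eq:Vtail} gives $\E[Y]_+\le C\e^{-\Delta^2/4}$. If $\Delta>0$, write $[Y]_+=Y+[-Y]_+$. By~\eqref{eq:Vmean}, $|\E Y-\Delta|\le1/w$, and~\eqref{eq:Vtail} gives $\E[-Y]_+\le C\e^{-\Delta^2/4}$. Now apply Theorem~\ref{thm:main}. The last claim is Gaussian concentration for the 1-Lipschitz function $\Phi\mapsto\lambda$.
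\end{proof}

Since the error in Theorem~\ref{thm:main} tends to zero, we also obtain the limit law, both inside and above the transition window.

\begin{corollary}[Limit law]\label{cor:clt}
Consider a sequence of problems with $w\to\infty$ and $\Var V/(4w^2)\to\sigma^2$. Let $Z$ be a standard normal variable.
\begin{enumerate}
\item If $\Delta\to\Delta_0\in\R$, then $\lambda\to[\Delta_0+\sigma Z]_+$ in distribution.
\item If $\Delta\to+\infty$, then $\lambda-\Delta\to\sigma Z$ in distribution.
\end{enumerate}
\end{corollary}

\begin{proof}
Goldstein, Nourdin \& Peccati~\cite{GNP17} prove that $(V-\delta)/\sqrt{\Var V}$ is asymptotically standard normal when $\delta\to\infty$ and $\liminf\Var V/\delta>0$. Since $V/\delta\to1$ in probability and $\sqrt\delta-w\to0$, we see that $\sqrt V-w\to\sigma Z$ when $\sigma>0$. When $\sigma=0$, Chebyshev's inequality gives the same conclusion. Theorem~\ref{thm:main} transfers the limit to $\lambda$.
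\end{proof}

\begin{example}[Nonnegative signals]
Let $f$ be the convex indicator of the nonnegative orthant, and suppose that $x^\natural\ge0$ has $s$ positive entries. The descent cone is $\R^s\times\R_+^{d-s}$, so $V-s$ is binomial with parameters $d-s$ and $1/2$. If $s/d\to\rho<1$, then Corollary~\ref{cor:clt} applies with
\[
w=\sqrt{(d+s)/2}+o(1)\quad\text{and}\quad\sigma^2=\frac{1-\rho}{8(1+\rho)}.
\]
Above the window, the sign constraints replace the vanishing Tracy--Widom fluctuations of a subspace with Gaussian fluctuations of constant order.
\end{example}

\subsection{The worst-case error of convex recovery}

Let $f$ be a proper convex function that is finite at $x^\natural$, and let $K$ be the closure of its descent cone there. Consider the constrained least-squares estimator
\begin{equation}\label{eq:cls}
\text{minimize}\quad\norm{\Phi x-y}\quad\text{subject to}\quad f(x)\le f(x^\natural).
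\end{equation}
Let $\kappa$ be the least number such that $\norm{\widehat x-x^\natural}\le\kappa\norm e$ for every error $e$ and every solution $\widehat x$. Set $\kappa=\infty$ if there is no such number.

\begin{corollary}[Worst-case noise amplification]\label{cor:noise}
Assume that $w\ge1$. With probability at least $1-2\e^{-t^2/2}$,
\[
\big|\kappa^{-1}-[\sqrt m-w]_+\big|\le C+t.
\]
\end{corollary}

\begin{proof}
We only need the elementary identity $\kappa=1/\lambda$. The vector $\Phi(\widehat x-x^\natural)$ is the point nearest to $e$ in a convex set that contains the origin, so its norm is at most $\norm e$. Thus $\kappa\le1/\lambda$. Conversely, if $f(x^\natural+u)\le f(x^\natural)$ and $e=\Phi u$, then $x^\natural+u$ solves~\eqref{eq:cls}. Thus $\kappa\ge1/\lambda$.
\end{proof}

For $m=(1+\eps)w^2$, with $\eps$ small and fixed and $w$ large, we find that $\kappa\approx2/(\eps w)$ for every regularizer. Weak Gaussian noise that is independent of $\Phi$ is amplified only by about $1/(\sqrt\eps\,w)$; see~\cite{OTH13}.

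\begin{remark}[The noise-constrained program]
Our results also show that the error bound in~\cite[Cor.~3.5]{Tro15} is essentially the best one that depends only on the descent cone. Given $K$, let $f$ be the convex indicator of $x^\natural+K$. When $\lambda>0$, scale a minimizing direction $u$ so that $\norm{\Phi u}=2\eta$, and take $e=\Phi u/2$. Then $x^\natural+u$ minimizes $f$ subject to $\norm{\Phi x-y}\le\eta$, and its error equals $2\eta/\lambda$. We do not claim that every regularizer attains this bound.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Corollary~\ref{cor:invariant} supplies a coupling in which $\lambda$ lies below the singular value for a random subspace. It remains to locate the latter and to show that the two means nearly agree.

\subsection{Step 1: Subspaces}

We need an estimate on the Tracy--Widom scale that is uniform in the aspect ratio. The localization to a corner of a bidiagonal model follows Ledoux \& Rider~\cite{LR10}.

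\begin{proposition}[The subspace case]\label{prop:subspace}
Let $s_k$ be the minimum of $\norm{Gu}$ over $\Sph^{k-1}$, where $G$ is an $m\times k$ standard Gaussian matrix and $m,k\ge1$. Then
\[
\E\big|s_k-[\sqrt m-\sqrt k]_+\big|\le25\,k^{-1/6}.
\]
\end{proposition}

\begin{proof}
Both terms vanish when $k>m$. So assume that $k\le m$, and put $D:=\sqrt m-\sqrt k$. It suffices to prove that
\begin{equation}\label{eq:twosides}
\E[D-s_k]_+\le3k^{-1/6}\quad\text{and}\quad\E s_k\le D+19k^{-1/6}.
\end{equation}

\emph{The first bound.} Let $X$ have density proportional to $x^{n-1}\e^{-x^2/2+\theta x}$ on $(0,\infty)$. Its mean $M$ is the derivative of $\log\E\e^{\theta\chi_n}$ in $\theta$. Integration by parts gives $\E X^2=n+\theta M$ and, for $n\ge2$, also $(n-1)\E X^{-1}=M-\theta$. By Jensen's inequality, $M(M-\theta)\le n$, and $M(M-\theta)\ge n-1$ for $n\ge2$. Hence
\[
M\le\sqrt n+\frac\theta2+\frac{\theta^2}{8\sqrt n}\quad(\theta\ge0),
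\qquad
M\ge\sqrt{n-1}+\frac\theta2\quad(\theta\le0).
\]
The second relation is trivial for $n=1$. Integrating, we obtain, for $\theta\ge0$,
\[
\log\E\e^{\theta\chi_k}\le\theta\sqrt k+\frac{\theta^2}4+\frac{\theta^3}{24\sqrt k},
\qquad
\log\E\e^{-\theta\chi_m}\le-\theta\sqrt{m-1}+\frac{\theta^2}4.
\]
By Fact~\ref{fact:gordon}, $s_k+\gamma$ stochastically dominates the difference $\chi_m-\chi_k$ of independent variables. Therefore $\e^{\theta^2/2}\E\e^{-\theta s_k}\le\E\e^{-\theta\chi_m}\,\E\e^{\theta\chi_k}$, and the quadratic terms cancel. With $\theta=k^{1/6}$,
\[
\E\e^{\theta(D-s_k)}\le\exp\big(\theta/\sqrt m+1/24\big)\le3.
\]
The first bound in~\eqref{eq:twosides} follows because $[x]_+\le\e^x$.

\emph{The second bound.} For $k<8$, use $\E s_k\le\sqrt m$. Assume that $k\ge8$. The singular values of $G$ have the law of those of a $k\times k$ upper bidiagonal matrix with independent entries $a_i\sim\chi_{m-i+1}$ on the diagonal and $-b_i$ above it, where $b_i\sim\chi_{k-i}$; see~\cite{Sil85}. Let $B$ be the leading $\ell\times\ell$ block, where $1\le\ell\le k/2$. In this model, $s_k\le1/\norm{B^{-1}}$, and
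\[
(B^{-1})_{ij}=\frac{b_i\cdots b_{j-1}}{a_i\cdots a_j}\quad\text{for }i\le j.
\]
We have $\E a_i\le\sqrt{m-i+1}$ and $\E b_i^{-1}\le(k-i-2)^{-1/2}$. By independence,
\[
\E\frac1{(B^{-1})_{ij}}\le\frac{\sqrt m}{r^{j-i}},\qquad\text{where}\quad r^2:=\frac{k-\ell-1}{m-\ell+2}\le\frac km.
\]
Let $R$ be the $\ell\times\ell$ upper triangular matrix with $R_{ij}=r^{j-i}$. Choose nonnegative unit vectors $p,q$ with $\ip p{Rq}=\norm R$. The Cauchy--Schwarz inequality gives
\[
\norm R^2\le\ip p{B^{-1}q}\sum_{i\le j}\frac{p_iq_jR_{ij}^2}{(B^{-1})_{ij}}.
\]
Divide by $\norm{B^{-1}}$, and take expectations to see that $\E s_k\le\sqrt m/\norm R$. The matrix $R^{-1}$ is bidiagonal with entries $1$ and $-r$. Testing it on the vector with entries $\sin(\pi i/(\ell+1))$, we find that $\norm R^{-2}\le(1-r)^2+\pi^2r/(\ell+1)^2$. Since $\sqrt m(1-r)\ge D$, it follows that
\begin{equation}\label{eq:bidiag}
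\E s_k\le\sqrt m(1-r)+\min\Big\{H,\frac{H^2}{2D}\Big\},\qquad H^2:=\frac{\pi^2\sqrt{mk}}{(\ell+1)^2}.
\end{equation}

Put $\eps:=D/\sqrt m$, and choose $\ell:=\lfloor\min\{k/2,\,k^{1/3}/\eps\}\rfloor$, with $1/0=\infty$. Since $m-k\le2\eps m$,
\[
k-mr^2=\frac{(m-k)\ell+m+2k}{m-\ell+2}\le4\eps\ell+6\le10k^{1/3}.
\]
Thus $\sqrt m(1-r)\le D+10k^{-1/6}$. If $k^{1/3}/\eps\le k/2$, then $\ell+1\ge k^{1/3}/\eps$, so $H^2/(2D)\le5k^{-1/6}$. Otherwise, $\eps\le1/2$, so $m\le4k$, and $\ell+1\ge k/2$ gives $H\le9k^{-1/2}$. Insert these estimates into~\eqref{eq:bidiag} to complete the proof.
\end{proof}

\subsection{Step 2: The transition window}

When $m$ is close to $w^2$, the bound~\eqref{eq:gordon} can miss $\E[\sqrt m-\sqrt V]_+$ by a constant. In this regime, we remove the factor two from~\eqref{eq:intro} at the cost of a small shift. The idea is to apply Gordon's comparison to only a small Gaussian summand of $\Phi$. The resulting problem has an accurate convex relaxation, to which Lemma~\ref{lem:face} applies without loss.

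\begin{proposition}[Lower tail near the transition]\label{prop:window}
For $0<t\le\sqrt m/2$ and $x>0$,
\[
\Prob\big\{\lambda<t-x\,(t/\sqrt m)^{1/2}\big\}\le\Prob\{\sqrt m-\sqrt V<t\}+5\e^{-x^2/800}.
\]
\end{proposition}

\begin{proof}
For the cones $K_n$ of Section~\ref{sec:crofton}, $\lmin(\Phi;K_n)$ decreases to $\lambda$. So we may assume that $K$ is polyhedral. Define
\[
b:=(t/\sqrt m)^{1/2},\qquad a:=\sqrt{1-b^2},\qquad t':=t-xb/2.
\]
Then $t=b^2\sqrt m$ and $a^2\ge1/2$. The condition $\sqrt m-\sqrt k\ge t$ is the same as $k\le a^4m$. We may assume that $x<b\sqrt m$, since otherwise the event on the left is empty.

\emph{Comparison.} Write $\Phi=aG+bG'$ with independent standard Gaussian matrices $G$ and $G'$. With $g,h$ as in Fact~\ref{fact:gordon}, introduce the convex function
\[
\Psi(u):=\norm{aGu+bg}-b\ip hu.
\]
Condition on $G$, and apply Fact~\ref{fact:gordon} to $G'$ with $E=K\cap\Sph^{d-1}$, $T=\Sph^{m-1}$, and $\psi(u,v)=(a/b)\ip v{Gu}$. This gives $\Prob\{\lambda+b\gamma<t'\}\le\Prob\{\min_E\Psi<t'\}$. Enlarge $E$ to $K$, and account for the event $\gamma>x/2$:
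\begin{equation}\label{eq:partial}
\Prob\{\lambda<t-xb\}\le\Prob\{\inf\nolimits_K\Psi<t'\}+\e^{-x^2/8}.
\end{equation}

\emph{The problem on a subspace.} Fix a face $F$ of dimension $k\le a^4m$; note that $k<m$. Let $G_F$ be the restriction of $G$ to $L_F$, and let $g_\perp$ be the component of $g$ orthogonal to its range. Define
\[
p:=(b/a)\,G_F(G_F^\tp G_F)^{-1}P_Fh,
\]
with $p=0$ if $k=0$. For $u\in L_F$, substitute $q=aGu+b(g-g_\perp)$, which runs over the range of $G_F$. Then
\[
\Psi(u)=\big(\norm q^2+b^2\norm{g_\perp}^2\big)^{1/2}-\ip pq+b\ip pg.
\]
When $\norm p<1$, this function almost surely has a unique minimizer $u_F\in L_F$, and
\begin{equation}\label{eq:value}
\Psi(u_F)=b\,\norm{g_\perp}\sqrt{1-\norm p^2}+b\ip pg.
\end{equation}
Let $\mathcal E_F$ be the event that $\norm p<1$ and $\Psi(u_F)\ge t'$. We claim that
\begin{equation}\label{eq:EF}
\Prob(\mathcal E_F)\ge1-4\e^{-x^2/800}.
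\end{equation}

By the law of an inverse Wishart quadratic form~\cite[Thm.~3.2.12]{Mui82}, we can write $\norm p=(b/a)\chi_k/\chi_{m-k+1}$. Also $\norm{g_\perp}\sim\chi_{m-k}$, and $g$ is independent of $p$. Put
\[
n:=b^2(1+a^2)m\le m-k,\qquad y:=x/20,\qquad\eps:=y/(b\sqrt m)<1/20.
\]
Then $y\le\eps\sqrt n$ and $y\le2\eps a^2\sqrt m$. Except with probability $4\e^{-y^2/2}$, we therefore have
\[
\chi_k\le(1+2\eps)a^2\sqrt m,\qquad
\min\{\chi_{m-k+1},\norm{g_\perp}\}\ge(1-\eps)\sqrt n,\qquad
\ip pg\ge-y\norm p.
\]
In this case,
\[
\norm p^2\le\frac{a^2}{1+a^2}\Big(\frac{1+2\eps}{1-\eps}\Big)^2\le\frac{a^2(1+7\eps)}{1+a^2},
\quad\text{so}\quad
1-\norm p^2\ge\frac{1-7\eps}{1+a^2}>0.
\]
Formula~\eqref{eq:value} now gives $\Psi(u_F)\ge(1-8\eps)t-by=t-9by\ge t'$. This proves~\eqref{eq:EF}.

\emph{Summing over faces.} On $\mathcal E_F$, the function $\Psi$ is differentiable at $u_F$ because $g_\perp\ne0$. Put $z_F:=-\nabla\Psi(u_F)\in L_F^\perp$. The substitution $(G,h)\mapsto(GQ^\tp,Qh)$ verifies hypothesis (1) of Lemma~\ref{lem:face}. For hypothesis (2), note that $u_F=0$ forces $bP_Fh=aG_F^\tp g/\norm g$, which has probability zero when $k\ge1$. Given $G$, $g$, and $P_Fh$, the vector $z_F$ has a density on $L_F^\perp$. Hence the event
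\[
\mathcal C_F:=\{\mathcal E_F,\ u_F\in\ri F,\ z_F\in\ri N_F\}
\]
has probability $v_F\Prob(\mathcal E_F)$. On $\mathcal C_F$, convexity gives
\[
\Psi(u)\ge\Psi(u_F)-\ip{z_F}u\ge\Psi(u_F)\ge t'\quad\text{for all }u\in K,
\]
and the middle inequality is strict for $u\notin F$. Thus $u_F$ minimizes $\Psi$ on $K$, and every minimizer lies in $F$. If both $\mathcal C_F$ and $\mathcal C_{F'}$ occur, then each of the two faces contains a relative interior point of the other, so $F=F'$. The events $\mathcal C_F$ are therefore disjoint, and
\[
\Prob\{\inf\nolimits_K\Psi\ge t'\}\ge\sum_{\dim F\le a^4m}v_F\,\Prob(\mathcal E_F)\ge\Prob\{V\le a^4m\}-4\e^{-x^2/800}.
\]
Combine this bound with~\eqref{eq:partial}.
\end{proof}

\subsection{Step 3: A lower bound for the mean}

Put $Y:=\sqrt m-\sqrt V$. We show that
\begin{equation}\label{eq:meanlower}
\E\lambda\ge\E[Y]_+-Cw^{-1/3}.
\end{equation}
By~\eqref{eq:gordon} and~\eqref{eq:Vtail}, we always have $\E\lambda\ge[\Delta]_+-1\ge\E[Y]_+-C$. So we may assume that $w$ exceeds a large absolute constant. Set $\tau:=w^{1/9}$, and consider three cases.

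If $\Delta\le-\tau$, then~\eqref{eq:Vtail} gives $\E[Y]_+\le C\e^{-\tau^2/4}$, while $\lambda\ge0$.

If $\Delta\ge\tau$, then~\eqref{eq:Vmean} and~\eqref{eq:Vtail} give $\E[Y]_+\le\Delta+C\e^{-\tau^2/4}$, while~\eqref{eq:gordon} gives $\E\lambda\ge\Delta-1/w$.

If $|\Delta|<\tau$, then $\sqrt m\ge w/2\ge4\tau$. Apply Proposition~\ref{prop:window} with $x=\tau$ and $0<t\le2\tau$. The shift is at most $\tau(4\tau/w)^{1/2}=2w^{-1/3}$, so
\[
\Prob\{\lambda+2w^{-1/3}\ge t\}\ge\Prob\{Y\ge t\}-5\e^{-\tau^2/800}.
\]
Integrate over $t\in(0,2\tau]$, and use~\eqref{eq:Vtail} to bound $\E[Y-2\tau]_+$. We reach
\[
\E\lambda+2w^{-1/3}\ge\E[Y]_+-C\e^{-\tau^2/4}-10\tau\e^{-\tau^2/800}.
\]
All the exponential terms are at most $Cw^{-1/3}$, so~\eqref{eq:meanlower} holds in each case.

\subsection{Combining the bounds}

By the first inequality in~\eqref{eq:intro}, we can couple $\lambda$ with the pair $(V,s_V)$ so that $\lambda\le s_V$ almost surely. Here $s_0=+\infty$, and $s_V$ has the law of $s_k$ given $V=k$.

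On the event $V\ge1$, we use Proposition~\ref{prop:subspace}. On the event $V=0$, we have $Y=\sqrt m$, and we use the Cauchy--Schwarz inequality. Indeed, $\lambda$ is stochastically dominated by $\chi_m$, so $\E[\lambda-\sqrt m]_+^2\le\Var\chi_m\le1$. Altogether,
\[
\E\big[\lambda-[Y]_+\big]_+\le25\,\E\big[V^{-1/6};\,V\ge1\big]+\Prob\{V=0\}^{1/2}.
\]
Fact~\ref{fact:iv} and Chebyshev's inequality give $\Prob\{V<\delta/2\}\le8/\delta$. Since $\delta\ge w^2$, the right-hand side is at most $Cw^{-1/3}$. Finally, \eqref{eq:meanlower} implies that
\[
\E\big|\lambda-[Y]_+\big|=2\,\E\big[\lambda-[Y]_+\big]_++\big(\E[Y]_+-\E\lambda\big)\le Cw^{-1/3}.
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Example: Heavy-tailed measurements}\label{sec:heavy}

For non-Gaussian rows, the small ball method in~\cite{Tro15} bounds the minimum conic singular value from below, with a loss in the constants. Corollary~\ref{cor:invariant} requires no moment or small ball assumption, and it lets us compute the value for Gaussian rows with arbitrary random gains.

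\subsection{Measurements with random gains}

\begin{theorem}[Random gains]\label{thm:heavy}
Let $\xi$ be any real random variable. Suppose that the rows of $\Phi$ are independent copies of $\xi g^\tp$, where $g$ is standard Gaussian and independent of $\xi$. Let $K=K_m$ be convex cones, in any ambient dimensions, with $w^2(K)/m\to\alpha\in(0,\infty)$ as $m\to\infty$. Then, in probability,
\[
\frac{\lmin^2(\Phi;K)}m\to\Lambda(\alpha):=\sup_{c>0}\Big[\E\frac{\xi^2}{1+c\xi^2}-\frac\alpha c\Big].
\]
\end{theorem}

For instance, if $\xi$ is a Bernoulli variable with mean $p$, then $\Lambda(\alpha)=[\sqrt p-\sqrt\alpha]_+^2$. The lower bound in Theorem~\ref{thm:heavy} is a routine use of Gordon's theorem. The upper bound is where Corollary~\ref{cor:invariant} enters.

\subsection{Proof of Theorem~\ref{thm:heavy}: The upper bound}

The bracket in the definition of $\Lambda$ tends to $0$ as $c\to\infty$. It tends to $-\infty$ as $c\to0$, because $\E[c\xi^2/(1+c\xi^2)]\to0$. So $\Lambda$ is finite on $(0,\infty)$. It is also convex, hence continuous.

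Fix $\beta\in(0,\alpha)$, and let $\Phi_k$ consist of the first $k=\lfloor\beta m\rfloor$ columns of $\Phi$. By the Marchenko--Pastur theorem~\cite{MP67,SB95}, the spectral distribution of $\Phi_k^\tp\Phi_k/m$ converges in probability to a probability measure $\nu$ on $[0,\infty)$. Its Stieltjes transform $S(z)=\int(x-z)^{-1}\,\nu(\mathrm dx)$ satisfies
\[
z=\E\frac{\xi^2}{1+\beta S(z)\xi^2}-\frac1{S(z)}\quad\text{for }\operatorname{Im}z>0.
\]
At a real point $z$ to the left of the support of $\nu$, we have $S(z)>0$, and the identity persists by dominated convergence. The choice $c=\beta S(z)$ shows that $z\le\Lambda(\beta)$. Therefore the left endpoint of the support is at most $\Lambda(\beta)$.

Fix $\eps>0$, and put $t^2:=m(\Lambda(\beta)+\eps)$. By the last paragraph, $\Prob\{\lmin(\Phi;\R^k)>t\}\to0$. Since $\lmin(\Phi;\R^j)$ decreases with $j$, Corollary~\ref{cor:invariant} and Fact~\ref{fact:iv} give
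\[
\Prob\{\lmin(\Phi;K)>t\}\le\Prob\{V<k\}+\Prob\{\lmin(\Phi;\R^k)>t\}\to0.
\]
Let $\beta\uparrow\alpha$ and $\eps\downarrow0$.

\subsection{The lower bound}

Fix $c>0$. Write $\Phi=\operatorname{diag}(\xi_1,\dots,\xi_m)\,G$, and condition on the gains. Apply Fact~\ref{fact:gordon} with $E=K\cap\Sph^{d-1}$,
\[
T=\{v:\norm v\le2\sqrt m/c,\ v_i=0\text{ whenever }\xi_i=0\},
\qquad
\psi(u,v)=-\frac12\sum_{\xi_i\ne0}\frac{v_i^2}{\xi_i^2}.
\]
On the independent event $\gamma\le0$, the first min--max is at most $\frac12\lmin^2(\Phi;K)$. In the second min--max, take $v_i=\xi_i^2g_i/(1+c\xi_i^2)$, which defines a point of $T$ when $\norm g\le2\sqrt m$. Since $2\norm v\ip hu\le c\norm v^2+\norm{\Pi_Kh}^2/c$, the second min--max is then at least $X/2$, where
\[
X:=\sum_{i=1}^m\frac{\xi_i^2g_i^2}{1+c\xi_i^2}-\frac{\norm{\Pi_Kh}^2}c.
\]
Consequently, for every $t$,
\[
\Prob\{\lmin^2(\Phi;K)<t\}\le2\,\Prob\{X<t\}+2\,\Prob\{\norm g>2\sqrt m\}.
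\]
The law of large numbers and Fact~\ref{fact:iv} show that $X/m\to\E[\xi^2/(1+c\xi^2)]-\alpha/c$ in probability. Since $c$ is arbitrary, the proof is complete. \qed

\begin{remark}[Scope]
Some structural assumption is necessary here, since there are isotropic heavy-tailed ensembles for which the Gaussian width does not control the minimum conic singular value~\cite{FXZT26}. In the Gaussian case, one question remains open. When $\Var V=O(w^{4/3})$, the fluctuations of $\sqrt V$ are no larger than the error in Theorem~\ref{thm:main}. At this finer scale, \eqref{eq:intro} determines the distribution function of $\lambda$ only within a factor of two, and we have not identified the limit law.
\end{remark}

\end{document}
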